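# Optimal Online Regression with Corrupted Vector Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential prediction of a vector-valued linear function at adaptively chosen inputs, when each noisy response is replaced by an arbitrary vector with probability $\eta<1/2$. Existing efficient methods either assume a well-behaved input distribution, or incur an error from the corruptions that grows with the response dimension. We give a one-pass, polynomial-time algorithm with neither limitation. It is a variant of recursive least squares in which each residual enlarges the covariance along its own direction. If the noise covariance is at most $\sigma^2I$, the total squared error over $T$ rounds is at most $(1+\varepsilon)\frac{\eta\sigma^2}{1-2\eta}T$ plus a term logarithmic in $T$. The constant $\frac{\eta}{1-2\eta}$ cannot be improved, even in one dimension. If the learner can also sample from the noise distribution, the leading term improves to $O\big(\frac{\eta^2\sigma^2}{1-2\eta}T\big)$, which is optimal for Gaussian noise when $\eta$ is bounded away from $1/2$.

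## 1 Introduction

Vector-valued prediction is a basic step in system identification, model-based reinforcement learning, and multi-task learning. In these applications the inputs are often produced by the system being learned, so little can be assumed about their distribution. A sensor fault or an attack may also ruin an entire response vector.

Robust learning theory handles these two difficulties separately. High-dimensional means can be estimated efficiently, with an error from the corruptions that does not grow with the dimension [7, 19]. Chen, Koehler, Moitra and Yau [5] asked whether provable robustness is possible for high-dimensional, distribution-free online prediction, and showed that it is for *scalar* responses. To our knowledge, the combined problem has remained open:

> Can an efficient learner predict $k$-dimensional responses at arbitrary inputs, with a limiting error that depends on neither $k$, the input dimension, nor the size of the signal?

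In this paper, we answer this question positively and obtain the optimal limiting error. The table shows the limiting squared error per round, with $\eta$ bounded away from $1/2$ in the order notation.

| Method | Inputs | Noise covariance $\preceq\sigma^2I$ | Noise $\mathcal N(0,\sigma^2I)$ |
|---|---|---|---|
| Robust mean estimation [8, 9, 26] | constant | $O(\eta\sigma^2)$ | $O(\eta^2\sigma^2)$ |
| Any scalar method, such as [5], run on each coordinate | adaptive | $\Omega(k\eta\sigma^2)$ | $\Omega(k\eta^2\sigma^2)$ |
| **Theorems 3 and 6** | adaptive | $(1+\varepsilon)\frac{\eta\sigma^2}{1-2\eta}$ | $O(\eta^2\sigma^2)$ |
| Lower bound (Appendix E) | constant | $\frac{\eta\sigma^2}{1-2\eta}$ | $\eta^2\sigma^2$ |

The main obstacle is that a clean residual can have length $\sigma\sqrt k$, so an outlier of that length looks unremarkable. It does harm when it is aligned with the current prediction error, which is unknown and changes with every input. Moreover, minimizing a fixed convex loss fails already for $k=1$ [5].

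**Related work on robust mean estimation.** Squared error $O(\eta\sigma^2)$ under bounded covariance is due to [8, 26], and the optimal order near $\eta=1/2$ was obtained with sum-of-squares in [4]. When the adversary may also delete samples of its choice, the optimal constant increases with the dimension [14]. Our result shows that this does not happen under Huber contamination. Squared error $O(\eta^2\sigma^2)$ is known for Gaussians [9, 11], and similar rates with an extra logarithm are known for classes of symmetric distributions [23]. Streaming algorithms for i.i.d. data appear in [10]. Even for mean estimation, we are not aware of an earlier efficient algorithm that attains the exact constant, or the rate $O(\eta^2\sigma^2)$ for every known noise distribution with bounded covariance.

**Related work on robust regression.** Most efficient methods need moment or distributional conditions on the inputs [3, 6, 18, 24]. Robust identification of linear dynamical systems is studied in [17, 25]. The closest work is [5]. For scalar sub-Gaussian noise, whose distribution need not be known, it gives total squared error $O(\eta^2\sigma^2\log(1/\eta)T)+o(T)$ through repeated calls to an offline estimator based on semidefinite programming.

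We build on several known ideas:

- The quadratic and log-determinant potentials, and the projection step, come from second-order online learning [2, 15, 27].
- The potential $\operatorname{tr}\Lambda^{-p}$ and its analysis through the Lieb–Thirring inequality come from spectral sparsification [1, 20].
- Scoring outliers by a learned quadratic form appears in [12, 16]. Our weights also resemble those of multivariate M-estimators [22].

The new ingredients are an update that treats each residual as a nonnegative quadratic bet on the prediction error, and the use of simulated noise to recenter this bet.

**Outline.** Section 2 states the problem. Section 3 gives the algorithm and treats an unknown noise distribution, and Section 4 treats a known one. The supplementary material contains all proofs, the lower bounds, and applications.

## 2 Problem Statement

Fix $B,\sigma>0$ and $\eta\in[0,1/2)$, all known to the learner, and write $\kappa=1-2\eta$. The unknown parameter $w^*\in\mathbb R^n$ satisfies $\|w^*\|\le B$. Norms are Euclidean for vectors and spectral for matrices, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. Round $t=1,\dots,T$ proceeds as follows:

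- Knowing $w^*$ and the entire past, the adversary picks an input $X_t\in\mathbb R^{k\times n}$ with $\|X_t\|\le1$. It also picks a noise distribution $\nu_t$ on $\mathbb R^k$ with mean zero and covariance $\preceq\sigma^2I$.
- The learner sees $X_t$ and predicts $\hat y_t\in\mathbb R^k$.
- An independent coin makes the round *corrupted* with probability $\eta$, and *clean* otherwise. In a clean round, $y_t=X_tw^*+\xi_t$ with $\xi_t\sim\nu_t$. In a corrupted round, the adversary chooses $y_t$. The learner sees $y_t$ but not the coin.

Since the adversary can imitate a clean round, $\eta$ need only be an upper bound on the corruption probability. We write $\mathbb E_t$ for expectation given everything before the coin of round $t$. Performance is measured by

$$L_T=\sum_{t=1}^T\|\hat y_t-X_tw^*\|^2 .$$

The main example is multi-response regression, $y_t=Wx_t+\xi_t$ with $W\in\mathbb R^{k\times d}$, $\|W\|_F\le B$ and $\|x_t\|\le1$. Here $n=dk$ and $X_t=I_k\otimes x_t^\top$. Mean estimation is the case $X_t=I$.

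### 2.1 The uncorrupted setting

When $\eta=0$, recursive least squares maintains an estimate and a precision matrix, adding $X_t^\top X_t$ to the latter in each round. The usual analysis (cf. [2, 27]) gives $\mathbb EL_T=O(B^2+\sigma^2\,\mathbb E\gamma_T)$, where

$$\gamma_T=\ln\det\Big(I+\sum_{t=1}^TX_t^\top X_t\Big)\le n\ln(1+T).$$

**Failure of coordinate-wise defenses.** One corrupted response can move least squares arbitrarily far. Running a robust scalar method on each coordinate prevents this, but a single corrupted round still attacks all $k$ coordinates at once. Proposition 7 in Appendix E shows that every such method loses a factor of $k$.

## 3 Unknown Noise Setting

Algorithm 1 maintains an estimate $m_t$ and a precision matrix $\Lambda_t\succeq I$. The matrix $V_t$ acts as the covariance of its prediction error. The first term of $V_t$ is the usual posterior covariance. The second enlarges it in directions where $\Lambda_t$ is close to its floor $I$. Our two settings differ only in Step 3.

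> **Algorithm 1: Least squares with residual-driven inflation**
>
> **Input:** $B$, $\sigma$, $p\ge1$ and $\mu\in(0,1/20]$.
>
> Set $\theta=\mu^2/(10p)$, $\lambda=n^{1/(p+1)}$, $m_1=0$ and $\Lambda_1=\lambda I$. For $t=1,\dots,T$:
>
> 1. Predict $\hat y_t=X_tm_t$ and observe $y_t$.
> 2. Set $Q_t=X_t\Lambda_t^{-1}X_t^\top$, $\;V_t=\sigma^2Q_t+4B^2X_t\Lambda_t^{-p-1}X_t^\top$ and $v_t=\operatorname{tr}V_t$.
> 3. Choose a scale $h_t>0$, a weight $\beta_t\in[0,2]$, a residual $r_t\in\mathbb R^k$ and a reference $r_t^\circ\in\mathbb R^k$.
> 4. Define $U_t=V_t+\mu h_tQ_t$, $\;N_t(r)=h_t^2+r^\top U_tr$ and $J_t(r)=h_t\,rr^\top/N_t(r)$.
> 5. Compute
> $$\Lambda_t'=\Lambda_t+\theta X_t^\top\big(\beta_tI+J_t(r_t^\circ)-J_t(r_t)\big)X_t,\qquad m_t'=m_t+\frac{\theta h_t^2}{N_t(r_t)}(\Lambda_t')^{-1}X_t^\top r_t .$$
> 6. Let $m_{t+1}$ minimize $(m-m_t')^\top\Lambda_t'(m-m_t')$ over $\|m\|\le B$. Obtain $\Lambda_{t+1}$ from $\Lambda_t'$ by raising each eigenvalue below $1$ to $1$.

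Appendix A shows that $\Lambda_t'$ is positive definite. A round uses $O(n^3+kn^2)$ arithmetic operations, one $n\times n$ eigendecomposition, and a one-dimensional root search for the projection. We treat these operations as exact.

In this section, Step 3 uses the following rule.

**Rule U.** Set $h_t=v_t+\sigma^2$ and $r_t^\circ=0$. If $v_t\le16B^2$, set

$$r_t=y_t-\hat y_t,\qquad \beta_t=(1-\eta)\sigma^2/h_t+\eta+5\mu .$$

Otherwise, discard the response by setting $r_t=0$ and $\beta_t=1$.

### 3.1 Analysis

We drop the index $t$ when discussing a single round. Let $z=X(w^*-m)$ be the prediction error and $s=\|z\|^2$, so that $L_T=\sum_ts_t$. The central quantity is

$$g(r)=\frac{(h+r^\top z)^2}{h^2+r^\top Ur}.$$

For intuition, suppose that $z$ were random with mean zero and covariance $U$. Then $g(r)$ would have mean one for every fixed $r$, so it is the payoff of a fair bet on $z$. Since $g\ge0$, an outlier loses at most the stake, whatever its length or direction. A clean residual $r=z+\xi$ is correlated with $z$ and wins on average. For example, if $U=V$ and $s=v$, the expected payoff is at least $(1-\eta)(1+\frac{v}{v+\sigma^2})$. This exceeds one exactly when $v>\eta\sigma^2/\kappa$.

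The formal argument makes no such assumption on $z$. Define

$$u(r)=\frac{h\,r^\top Ur}{N(r)},\qquad \chi=\frac{\mu h}{\sigma^2+\mu h},$$

and define the *progress* of the round as

$$D=\beta(v-s)+\frac{2h^2r^\top z}{N(r)}+\big\langle J(r)-J(r^\circ),\,zz^\top-V\big\rangle-\mu\big(v+\chi u(r)+\chi u(r^\circ)\big).\tag{1}$$

Because $V\preceq U$, the terms that involve the residual dominate the winnings of the bet:

$$\frac{2h^2r^\top z}{N(r)}+\langle J(r),zz^\top-V\rangle\ \ge\ h\,(g(r)-1).\tag{2}$$

Our first lemma bounds the total progress on every sample path.

**Lemma 1.** *For any inputs, responses and choices in Step 3, and any $\|w^*\|\le B$,*

$$\theta\sum_{t=1}^TD_t\le5\lambda B^2+\sigma^2\ln\det\Big(I+\sum_{t=1}^TX_t^\top\big(I+\theta J_t(r_t^\circ)\big)X_t\Big).$$

Under Rule U, the log-determinant equals $\gamma_T$. The second lemma shows that a round tends to make progress once $s$ is somewhat larger than $\eta\sigma^2/\kappa$. Its proof uses only the first two moments of the noise.

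**Lemma 2.** *Let $M=16B^2+\sigma^2$ and $\alpha=\mu/(30M)$. Under Rule U,*

$$\mathbb E_t\,e^{-\alpha D_t}\le\exp\Big(-\alpha\big[(\kappa-9\mu)s_t-(1+2\mu)\eta\sigma^2\big]\Big).$$

Together, the two lemmas give our first main result.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $p\ge1$. With probability at least $1-\delta$, Algorithm 1 with Rule U and $\mu=\varepsilon\kappa/20$ satisfies*

$$L_T\le(1+\varepsilon)\frac{\eta\sigma^2}{1-2\eta}\,T+O\left(\frac{p\big(\sigma^2\gamma_T+n^{1/(p+1)}B^2\big)}{\varepsilon^2\kappa^3}+\frac{(B^2+\sigma^2)\ln(1/\delta)}{\varepsilon\kappa^2}\right).$$

*The implied constant is absolute. The bound also holds in expectation, without the term in $\delta$.*

By Proposition 7, no algorithm has a leading term below $\frac{\eta\sigma^2}{1-2\eta}T$. For fixed $\varepsilon$ and $\kappa$, the choice $p=1+\ln n$ makes the remainder in expectation equal to the uncorrupted bound up to a factor $O(1+\ln n)$. The choice $p=1$ gives $O(\sigma^2n\ln(1+T)+\sqrt nB^2)$, where the coefficient of $\ln T$ has the optimal order.

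## 4 Known Noise Setting

We now suppose that the learner can draw independent samples from $\nu_t$. This includes Gaussian noise with known covariance, but $\nu_t$ may also be skewed, heavy-tailed, or dependent on the input.

It suffices to treat *symmetric* noise, meaning that $\xi$ and $-\xi$ have the same law. Subtracting a fresh draw from each response makes the noise symmetric, preserves the corruption model, and replaces $\sigma^2$ by $2\sigma^2$.

Rule U stakes $h\ge\sigma^2$ in each round, so the outliers cost about $\eta\sigma^2$. To reduce this cost to $\eta^2\sigma^2$, we lower the stake to about $\eta\sigma^2$. The noise then has a large systematic effect on the bet. We cancel this effect by taking the opposite side of the bet on simulated noise.

**Rule K** (for symmetric $\nu_t$). Draw $r_t^\circ\sim\nu_t$ independently, and set

$$r_t=y_t-\hat y_t,\qquad \beta_t=\tfrac12,\qquad h_t=50v_t+6\sigma\sqrt{v_t}+4\eta\sigma^2 .$$

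### 4.1 Analysis

The key fact is that a clean residual beats simulated noise for every error $z$, however large.

**Lemma 4.** *Let $\xi$ be symmetric with covariance $\preceq\sigma^2I$. Suppose that $h>0$ and $U\succeq0$ satisfy $\|U\|\le h/25$ and $\sigma^2\operatorname{tr}U\le h^2/25$. Then, for every $z$,*

$$\mathbb E\,g(z+\xi)-\mathbb E\,g(\xi)\ge\frac{3\|z\|^2}{2h}.$$

This leads to the following counterpart of Lemma 2.

**Lemma 5.** *Suppose that $\nu_t$ is symmetric, $0<\eta\le1/400$ and $\mu=1/50$. Under Rule K,*

$$\mathbb E_tD_t\ge s_t/2-41\eta^2\sigma^2 .$$

For $\eta>1/400$, the rates $\eta$ and $\eta^2$ differ by a constant factor, so Rule U is enough. Combining the two ranges gives our second main result.

**Theorem 6.** *Suppose that the learner can sample from each $\nu_t$, which need not be symmetric. For every $\eta<1/2$ and $p\ge1$, Algorithm 1, configured as in Appendix D, satisfies*

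$$\mathbb EL_T\le\frac{800\,\eta^2\sigma^2}{1-2\eta}\,T+O\left(\frac{p\big(\sigma^2n\ln(1+T)+n^{1/(p+1)}B^2\big)}{\kappa^3}\right).$$

*It uses at most three simulated noise vectors per round.*

The leading term contains no factor of $\log(1/\eta)$. For $\eta$ bounded away from $1/2$, it matches the Gaussian lower bound in Proposition 7 up to a constant.

## 5 Conclusion

Under Huber contamination and bounded noise covariance, online regression with arbitrary inputs and vector responses has exactly the same optimal limiting error as estimating a single real mean, and this error is attainable in polynomial time. Knowing the noise distribution improves the rate from $\eta$ to $\eta^2$. Appendix F gives consequences for random designs, kernels and dynamical systems.

Our algorithms need upper bounds on $\eta$, $\sigma$ and $\|w^*\|$, and Theorem 6 holds only in expectation. We also do not claim optimal dependence on $\kappa$ in Theorem 6, or on $\varepsilon$ and $\kappa$ in the remainder terms. These points are left open.

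# Supplementary Material

We have $\Lambda\succeq I$, $\|X\|\le1$, $\|m\|\le B$ and $V\succeq\sigma^2Q$. Hence, in every round,

$$Q\preceq I,\qquad \sigma^2\operatorname{tr}Q\le v,\qquad s\le4B^2,\qquad u(r)\le\min\{h,\ r^\top Ur/h\},\tag{3}$$

$$U\succeq(\sigma^2+\mu h)Q,\qquad \|U\|\le v+\mu h,\qquad \sigma^2\operatorname{tr}U\le\sigma^2v+\mu hv.\tag{4}$$

## A Proof of Lemma 1 (Total Progress)

Write $\|x\|_\Lambda^2=x^\top\Lambda x$, and define

$$\Psi(\Lambda)=-\sigma^2\ln\det\Lambda+\frac{4B^2}{p}\operatorname{tr}\Lambda^{-p},\qquad \Phi(m,\Lambda)=\|w^*-m\|_\Lambda^2+\Psi(\Lambda).$$

We track $\Phi$ through one round and then sum.

**Size of the update.** Let $G_0=\beta I$, $G_1=J(r)$, $G_2=J(r^\circ)$ and $G=G_0-G_1+G_2$. Put

$$F_j=\theta\Lambda^{-1/2}X^\top G_jX\Lambda^{-1/2}\succeq0,\qquad F=F_0-F_1+F_2,$$

so that $\Lambda'=\Lambda^{1/2}(I+F)\Lambda^{1/2}$. We have $\|F_0\|\le2\theta$. By (4),

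$$\|F_1\|=\frac{\theta h\,r^\top Qr}{N(r)}\le\frac{\theta h}{\sigma^2+\mu h}=\frac{\theta\chi}{\mu},$$

and the same bound holds for $F_2$. Thus $\|F\|\le2\theta+\theta/\mu\le1/(10p)$. In particular, $\Lambda'\succeq\Lambda/2\succ0$.

**The quadratic term.** Let $b=h^2r/N(r)$. Expanding the square gives

$$\|w^*-m'\|_{\Lambda'}^2=\|w^*-m\|_\Lambda^2+\theta z^\top Gz-2\theta b^\top z+\theta^2b^\top X(\Lambda')^{-1}X^\top b.\tag{5}$$

The last term is at most $2\theta^2b^\top Qb$. Using $N(r)\ge h^2$ and then (4),

$$b^\top Qb\le\frac{h^2\,r^\top Qr}{N(r)}\le\frac{\chi}{\mu}\,u(r).\tag{6}$$

**The spectral term.** The Lieb–Thirring inequality [21] states that $\operatorname{tr}(A^{1/2}CA^{1/2})^p\le\operatorname{tr}(A^pC^p)$ for $A,C\succeq0$ and $p\ge1$. With $A=\Lambda^{-1}$ and $C=(I+F)^{-1}$, it gives

$$\operatorname{tr}(\Lambda')^{-p}\le\operatorname{tr}\big(\Lambda^{-p}(I+F)^{-p}\big).$$

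For $|f|\le1/(10p)$, Taylor's theorem gives

$$(1+f)^{-p}\le1-pf+2p^2f^2,\qquad -\ln(1+f)\le-f+2pf^2 .$$

Apply these bounds to the eigenvalues of $F$, and set $S=\sigma^2I+4B^2\Lambda^{-p}$. We obtain

$$\Psi(\Lambda')-\Psi(\Lambda)\le-\operatorname{tr}(SF)+2p\operatorname{tr}(SF^2).$$

The definition of $V$ gives $\operatorname{tr}(SF_j)=\theta\langle G_j,V\rangle$. Since squaring is operator convex,

$$F^2\preceq3(F_0^2+F_1^2+F_2^2)\preceq6\theta F_0+\frac{3\theta\chi}{\mu}(F_1+F_2).$$

Finally, $\langle G_0,V\rangle\le2v$ and $\langle J(\cdot),V\rangle\le u(\cdot)$. Therefore

$$\Psi(\Lambda')-\Psi(\Lambda)\le-\theta\langle G,V\rangle+24p\theta^2v+\frac{6p\theta^2}{\mu}\chi\big(u(r)+u(r^\circ)\big).\tag{7}$$

Our choice of $\theta$ ensures $24p\theta\le\mu$ and $8p\theta/\mu\le\mu$. Combining (5)–(7) and comparing with (1), we get

$$\Phi(m',\Lambda')\le\Phi(m,\Lambda)-\theta D .$$

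**Step 6.** The ball of radius $B$ is convex and contains $w^*$, so projecting $m'$ does not increase $\Phi$. Next, write $\Lambda_{t+1}=\Lambda_t'+\Delta_t$ with $\Delta_t\succeq0$. Raising an eigenvalue $\ell\in(0,1)$ with unit eigenvector $e$ changes $\Phi$ by

$$(1-\ell)\big(e^\top(w^*-m_{t+1})\big)^2+\sigma^2\ln\ell-\frac{4B^2}{p}(\ell^{-p}-1)\le-\sigma^2(1-\ell).$$

Here we used $\|w^*-m_{t+1}\|\le2B$, $\ln\ell\le\ell-1$ and $\ell^{-p}-1\ge p(1-\ell)$. Thus Step 6 decreases $\Phi$ by at least $\sigma^2\operatorname{tr}\Delta_t$.

**Summation.** Since $n\lambda^{-p}=\lambda$, the initial potential is at most $5\lambda B^2-\sigma^2n\ln\lambda$. The final potential is at least $-\sigma^2\ln\det\Lambda_{T+1}$. Hence

$$\theta\sum_tD_t\le5\lambda B^2+\sigma^2\Big(\ln\det(\Lambda_{T+1}/\lambda)-\sum_t\operatorname{tr}\Delta_t\Big).$$

Let $A=\sum_tX_t^\top(I+\theta J_t(r_t^\circ))X_t$. As $\lambda\ge1$ and $\theta\beta_t\le1$, we have $\Lambda_{T+1}/\lambda\preceq I+A+\sum_t\Delta_t$. By concavity of $\ln\det$,

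$$\ln\det\Big(I+A+\sum_t\Delta_t\Big)\le\ln\det(I+A)+\sum_t\operatorname{tr}\Delta_t .$$

Substituting this bound proves the lemma. ∎

## B Proofs of Lemma 2 and Theorem 3 (Unknown Noise)

### B.1 Proof of Lemma 2

If $v>16B^2$, then $v>4s$, so $D=(1-\mu)v-s\ge s$ deterministically. This implies the claim. Assume from now on that $v\le16B^2$. Then $v$, $h$ and $s+\sigma^2$ are all at most $M$.

**A lower bound on the progress.** For real $x$ and $N>0$, we have $x^2/N\ge2x/h-N/h^2$. Together with $g\ge0$, this gives

$$h(g(r)-1)\ge\Gamma(r):=\max\{-h,\ 2r^\top z-r^\top Ur/h\}.$$

Let $c_0=\beta(v-s)-\mu v$, and define

$$\tilde D=\begin{cases}c_0+\Gamma(r)-\mu u(r)&\text{in a clean round},\\ c_0-(1+\mu)h&\text{in a corrupted round}.\end{cases}$$

By (1)–(3) and $\chi\le1$, we have $D\ge\tilde D$.

**First moment.** Let $\mathbb E_\xi$ denote expectation in a clean round, where $r=z+\xi$. Then $\mathbb E_\xi\,r^\top z=s$. By (4),

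$$\frac{\mathbb E_\xi\,r^\top Ur}{h}\le\frac{v(s+\sigma^2)}{h}+\mu(s+v)\le(1+\mu)(s+v).\tag{8}$$

Since $h=v+\sigma^2$, we have the identity $v(s+\sigma^2)/h=s+\frac{\sigma^2}{h}(v-s)$. Consequently,

$$\mathbb E_\xi\Gamma\ge s-\frac{\sigma^2}{h}(v-s)-\mu(s+v),\qquad \mathbb E_\xi u(r)\le(1+\mu)(s+v).$$

Now average over the coin. The multiples of $\frac{\sigma^2}{h}(v-s)$ cancel by the choice of $\beta$, which leaves

$$\begin{aligned}\mathbb E_t\tilde D&\ge(\eta+5\mu)(v-s)-\mu v+(1-\eta)s-\mu(2+\mu)(s+v)-(1+\mu)\eta(v+\sigma^2)\\&\ge(\kappa-8\mu)s+\mu v-(1+\mu)\eta\sigma^2 .\end{aligned}\tag{9}$$

**Second moment.** Since $\mu\le\beta\le2$, we have $|c_0|\le2\max\{v,s\}$, so $c_0^2\le4M(s+v)$. Also, $\min\{h,r^\top Ur/h\}\le\sqrt{r^\top Ur}$. In a clean round, it follows that

$$|\tilde D|\le|c_0|+2|r^\top z|+(1+\mu)\sqrt{r^\top Ur}.$$

Using $\mathbb E_\xi(r^\top z)^2\le s^2+\sigma^2s\le Ms$ and (8), we get

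$$\mathbb E_\xi\tilde D^2\le3\big(4+4+(1+\mu)^3\big)M(s+v)\le30M(s+v).$$

In a corrupted round, $\tilde D^2\le8M(s+v)+3M(v+\sigma^2)$. Therefore

$$\mathbb E_t\tilde D^2\le30M(s+v+\eta\sigma^2).\tag{10}$$

**Exponential moment.** We have $\tilde D\ge-4M$, so $-\alpha\tilde D\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ yields

$$\mathbb E_te^{-\alpha D}\le\exp\big(-\alpha\,\mathbb E_t\tilde D+\alpha^2\,\mathbb E_t\tilde D^2\big).$$

Substituting (9), (10) and $30M\alpha=\mu$ completes the proof. ∎

### B.2 Proof of Theorem 3

Let $Z=(\kappa-9\mu)L_T-(1+2\mu)\eta\sigma^2T-\sum_tD_t$. Each $s_t$ is determined before the coin of round $t$, so iterating Lemma 2 gives $\mathbb Ee^{\alpha Z}\le1$. By Markov's inequality, $Z\le\ln(1/\delta)/\alpha$ with probability at least $1-\delta$. On this event, Lemma 1 gives

$$(\kappa-9\mu)L_T\le(1+2\mu)\eta\sigma^2T+\frac{10p}{\mu^2}\big(5\lambda B^2+\sigma^2\gamma_T\big)+\frac{30M}{\mu}\ln\frac1\delta .$$

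For $\mu=\varepsilon\kappa/20$, we have $\kappa-9\mu\ge\kappa/2$ and

$$\frac{1+2\mu}{\kappa-9\mu}\le\frac1\kappa\cdot\frac{1+2\varepsilon/20}{1-9\varepsilon/20}\le\frac{1+\varepsilon}{\kappa}.$$

This proves the high-probability bound. Jensen's inequality gives $\mathbb EZ\le0$, and the bound in expectation follows in the same way. ∎

## C Proof of Lemma 4 (Clean Residual vs. Simulated Noise)

Write $\iota=1/25$ and $s=\|z\|^2$, and define

$$a=\xi^\top z,\quad c=\xi^\top Uz,\quad \omega=z^\top Uz,\quad Y=N(\xi)+\omega,\quad K=h^2+\omega .$$

Then $g(z+\xi)=(h+s+a)^2/(Y+2c)$, and convexity gives $\frac1{Y+2c}\ge\frac1Y-\frac{2c}{Y^2}$. All resulting terms are integrable, since $|c|\le Y/2$ and $Y\ge h^2$.

Under $\xi\mapsto-\xi$, the variables $a$ and $c$ change sign, while $Y$ and $N(\xi)$ do not. The odd terms therefore have mean zero, and

$$\mathbb Eg(z+\xi)\ge\mathbb E\frac{(h+s)^2+a^2}{Y}-4(h+s)\,\mathbb E\frac{ac}{Y^2},\qquad \mathbb Eg(\xi)=\mathbb E\frac{h^2+a^2}{N(\xi)}.$$

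Subtracting, we get

$$\mathbb Eg(z+\xi)-\mathbb Eg(\xi)\ge s(2h+s)\,\mathbb E\frac1Y-\omega\,\mathbb E\frac{h^2+a^2}{N(\xi)Y}-4(h+s)\,\mathbb E\frac{|ac|}{Y^2}.$$

We bound the three terms using $N(\xi)\ge h^2$ and $Y\ge K\ge h^2$.

- Since $\mathbb EY\le K+\sigma^2\operatorname{tr}U\le(1+\iota)K$, Jensen's inequality shows that the first term is at least $(1-\iota)s(2h+s)/K$.
- We have $\omega\le\iota hs$, $\sigma^2\omega\le\iota h^2s$ and $\mathbb Ea^2\le\sigma^2s$. Hence the second term is at most $\iota s(h+s)/K$.
- Cauchy–Schwarz gives $\mathbb E|ac|\le\sigma^2\|U\|s\le\iota h^2s$. Hence the third term is at most $4\iota s(h+s)/K$.

The difference is thus at least $(1-6\iota)s(2h+s)/K$. Finally, $K\le h(h+\iota s)\le h(2h+s)/2$ and $2(1-6\iota)\ge3/2$. ∎

## D Proofs of Lemma 5 and Theorem 6 (Known Noise)

### D.1 Proof of Lemma 5

Rule K gives $v\le h/50$ and $\sigma^2v\le h^2/36$. By (4), the hypotheses of Lemma 4 hold. Write $\bar g=\mathbb E_\xi g(z+\xi)$ and $\bar g^\circ=\mathbb E_\xi g(\xi)$. Note that $\bar g^\circ\le1+\sigma^2s/h^2$.

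**The two bets.** Since $\xi^\top V\xi=N(\xi)-h^2-\mu h\,\xi^\top Q\xi$, we have

$$\langle J(\xi),zz^\top-V\rangle\le h\,\frac{h^2+(\xi^\top z)^2}{N(\xi)}-h+\mu\,\xi^\top Q\xi .$$

By symmetry and (3), it follows that

$$\mathbb E_t\langle J(r^\circ),zz^\top-V\rangle\le h(\bar g^\circ-1)+\mu v .$$

As $g\ge0$, the left side of (2) has expectation at least $h((1-\eta)\bar g-1)$. The second and third terms of (1) therefore have total expectation at least

$$(1-\eta)h(\bar g-\bar g^\circ)-\eta h\bar g^\circ-\mu v\ \ge\ \tfrac32(1-\eta)s-\eta h-\tfrac s4-\mu v .$$

The last step uses Lemma 4 and $h\ge4\eta\sigma^2$.

**The last term of (1).** From $\chi\le\min\{1,\mu h/\sigma^2\}$, (3) and (4), we get

$$\chi\,\mathbb E_tu(r^\circ)\le\frac{\chi\sigma^2\operatorname{tr}U}{h}\le2\mu v .$$

A clean residual adds at most $z^\top Uz/h\le s/25$ to this bound, and a corrupted one has $u(r)\le h$. Hence $\chi\,\mathbb E_tu(r)\le s/25+2\mu v+\eta h$.

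**Combining the bounds.** With $\beta=1/2$, $\mu=1/50$ and $\eta\le1/400$,

$$\begin{aligned}\mathbb E_tD&\ge\tfrac12(v-s)+\tfrac32(1-\eta)s-\tfrac s4-\tfrac{\mu s}{25}-(2\mu+4\mu^2)v-(1+\mu)\eta h\\&\ge\tfrac s2+0.45v-1.02\,\eta h .\end{aligned}$$

We have $50\eta v\le v/8$ and $6\eta\sigma\sqrt v\le v/4+36\eta^2\sigma^2$. Thus $\eta h\le3v/8+40\eta^2\sigma^2$, and the lemma follows. ∎

### D.2 Proof of Theorem 6

If $\eta>1/400$, use Rule U with $\varepsilon=1$. The claim follows from Theorem 3, because $2\eta\le800\eta^2$.

Otherwise, symmetrize the noise as in Section 4. Run Algorithm 1 with Rule K and $\mu=1/50$, using $\bar\sigma^2=2\sigma^2$ and $\bar\eta=\max\{\eta,1/(400T)\}$ in place of $\sigma^2$ and $\eta$. Each round needs one draw to symmetrize the response and two draws to form the reference.

Since $h_t\ge4\bar\eta\bar\sigma^2$,

$$\theta\,\mathbb E_tJ_t(r_t^\circ)\preceq\frac{\theta}{4\bar\eta}I\preceq TI .$$

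By concavity, the log-determinant in Lemma 1 has expectation at most $n\ln(1+T+T^2)\le2n\ln(1+T)$. Each $D_t$ is bounded below by an integrable variable, so we may take expectations in Lemma 1 and apply Lemma 5. This gives

$$\mathbb EL_T\le82\bar\eta^2\bar\sigma^2T+\frac2\theta\big(5\lambda B^2+2\bar\sigma^2n\ln(1+T)\big).$$

The theorem follows from $\bar\eta^2T\le\eta^2T+1$ and $1/\theta=25000p$. ∎

## E Optimal Dependence on $\eta$ and $T$

The arguments in this section are standard. We include them to verify the exact constant and the comparison in Section 1.

**Proposition 7.** *Let $0<\eta<1/2$. Set $\rho^2=\eta\sigma^2/(1-2\eta)$ for unknown noise, and $\rho^2=\eta^2\sigma^2$ for known noise $\mathcal N(0,\sigma^2I)$.*

1. *If $B\ge\rho$, every learner has $\mathbb EL_T\ge\rho^2T$ on some instance.*
2. *Let $n=k$ and $B^2\ge k\rho^2$. Suppose that a learner predicts each coordinate using only the inputs and that coordinate of the past responses. Then $\mathbb EL_T\ge k\rho^2T$ on some instance.*
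3. *In multi-response regression with Gaussian noise, every learner has, on some uncorrupted instance,*
$$\mathbb EL_T\ge\sigma^2dk\,\ln\Big(1+\frac{B^2\lfloor T/d\rfloor}{\pi^2\sigma^2dk}\Big).$$

*Proof.* We first construct scalar laws $P_\pm$ with means $\pm\rho$ that can be corrupted into the same law.

For unknown noise, let $q=\eta/(1-\eta)$ and $a=\sigma/\sqrt{q(1-q)}$. Let $P_\pm$ put mass $q$ on $\pm a$ and the rest on $0$. These laws have variance $\sigma^2$ and means $\pm qa=\pm\rho$. If the adversary outputs $\mp a$, then under either sign the response has mass $\eta$ at each of $a$ and $-a$, and mass $1-2\eta$ at $0$.

For Gaussian noise, let $P_\pm=\mathcal N(\pm\rho,\sigma^2)$, with densities $f_\pm$. Their total variation distance is at most $\rho/\sigma=\eta$. Hence $(1-\eta)\max\{f_+,f_-\}$ has mass at most one, and some probability density dominates it. This density is an $\eta$-corruption of both laws.

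For part 1, take $X_t=e_1e_1^\top$ and $w^*=\pm\rho e_1$, and use this construction in the first coordinate. The data have the same law under both signs, and

$$\tfrac12\big((\hat y-\rho)^2+(\hat y+\rho)^2\big)\ge\rho^2\quad\text{for every real }\hat y .$$

For part 2, take $X_t=I$ and $w^*=\pm\rho(1,\dots,1)$. Given the coin, apply the construction independently in every coordinate. The noise covariance is $\sigma^2I$, and each coordinate's responses have the same law under both signs. The previous inequality then applies to each coordinate.

For part 3, let $x_t$ cycle through the standard basis. Give the entries of $W$ independent priors with density $A^{-1}\cos^2(\pi w/(2A))$ on $[-A,A]$, where $A=B/\sqrt{dk}$. This prior has Fisher information $\pi^2/A^2$. By the van Trees inequality [13], any estimate of an entry that has been observed $j$ times has Bayes risk at least $(j/\sigma^2+\pi^2/A^2)^{-1}$. Sum over the $dk$ entries and over $0\le j<\lfloor T/d\rfloor$, and bound the sum below by an integral. ∎

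## F Random Designs, Kernels, and Dynamical Systems

**Random designs.** Suppose that each $X_t$ is drawn from a fixed distribution, independently of the past. Let $\bar m=\frac1T\sum_tm_t$. For a fresh input $X$, convexity gives

$$\mathbb E\|X(\bar m-w^*)\|^2\le\mathbb EL_T/T .$$

Both theorems therefore give one-pass estimators for every input distribution supported on $\|X\|\le1$. As in Section 2, a corruption may depend on the past, but not on future samples.

**Kernels.** Let the target $f=(f_1,\dots,f_k)$ have components in a reproducing kernel Hilbert space, with $\sum_j\|f_j\|^2\le B^2$ and kernel bounded by one. Gram–Schmidt embeds the observed feature vectors isometrically into $\mathbb R^T$ as they arrive, so we can run Algorithm 1 with $n=kT$. The coordinates of $w^*$ now depend on the sample path. This is harmless, because Lemma 1 is pathwise and Lemma 2 involves $w^*$ only through $z_t=f(x_t)-\hat y_t$. Theorem 3 thus holds with $p=1+\ln(kT)$ and $\gamma_T=k\ln\det(I+K_T)$, where $K_T$ is the kernel matrix of the inputs.

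**Dynamical systems.** Consider a system $x_{t+1}=W\phi(x_t,a_t)+\xi_t$ on $\mathbb R^k$, with known features satisfying $\|\phi\|\le1$ and controls $a_t$ chosen by any causal policy. Suppose that each disturbance $\xi_t$ is replaced by an arbitrary attack with probability $\eta$. An attack changes all later states, which our protocol allows because the inputs are adaptive. Theorems 3 and 6 then bound the total error in predicting $W\phi(x_t,a_t)$, with a leading term that is independent of the state dimension. No mixing or persistent excitation assumption is needed.
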